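# A THRESHOLD CAN BE A MEAN: OPTIMAL MARGIN ADAPTATION FOR RAW-SHOT KERNEL MACHINES

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel SVM trained from quantum shots must repeatedly ask whether a margin is below one. At distance $\Delta$ from the hinge, a reliable answer costs order $\Delta^{-2}$ shots. We show that training as a whole need not pay these prices. Roulette Pegasos replaces each hinge decision by a random weight whose expected cost and second moment are both of order $\Delta^{-1}$. It reaches decision error $\epsilon$ with $O(H^2\lambda^{-4}\epsilon^{-2})$ shots, where $\lambda$ is the regularization and $H$ is a truncated average of $1/\Delta$ *at the exact solution*. Nothing is assumed about the iterates. For every profile of optimal margins, a lower bound on pure-state fidelity kernels matches this count up to absolute constants. When the margins have bounded density near the hinge, the optimal cost at fixed $\lambda$ is $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$; the previous bound was $\widetilde O(\epsilon^{-4})$, under a stronger assumption. In the same setting, the best schedule of pairs drawn before training costs $\widetilde\Theta(\epsilon^{-3})$.

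## 1 Introduction

A quantum device reports a fidelity kernel entry $K_{ij}$ through *shots*, random bits of mean $K_{ij}$. The number of shots needed to recover the exact-kernel SVM is therefore a basic measure of training cost (Gentinetta et al., 2024).

Existing methods allocate shots across entries (Xu et al., 2026; Miroszewski, 2026) or feed them directly to an optimizer. *One Shot Is a Gradient* (Anonymous, 2027) takes the second route. Its dual method, RSCA, can run on pairs drawn before training. Its primal method, AMO, certifies each hinge decision of Pegasos with a sequential test. If at every iterate a fraction $O(u^\beta)$ of the margins lies within $u$ of one, with $\beta<2$, AMO needs $\widetilde O(\epsilon^{-(6-2\beta)})$ shots. That paper also proves that a single decision requires order $\Delta^{-2}$ shots. We ask what this local bound leaves open: must training pay for its hard decisions, and if not, which feature of the margins sets its cost?

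The cost is set by the harmonic mean of the distances from the optimal margins to the hinge. An optimizer needs hinge actions that are correct on average. It can abandon most long tests at random and give more weight to those it completes. At fixed $\lambda$, this changes the effective price of a round from $\mathbb E[\Delta^{-2}]$ to $(\mathbb E[\Delta^{-1}])^2$.

The main difficulty is that tests run at the iterates, and an iterate can crowd examples onto the hinge even when the optimum does not. We handle this with a deliberate bias. A random cap on test precision makes the algorithm abstain at a rate tied to the difficulty of the test. Abstaining on an example that is far from the hinge at the optimum contracts the distance to the optimum. The inequality that proves convergence then also bounds the total difficulty of the tests.

In simulation terms, the weights are a randomized form (McLeish, 2011; Rhee & Glynn, 2015) of the adaptive multilevel estimator of Giles & Haji-Ali (2019). What we add is the random cap, the analysis it permits, and the matching lower bounds (Appendix A).

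Our contributions are:

- **Margin adaptation from the optimum alone.** Error and shot count are bounded through the margins of the exact solution, with ties at the hinge allowed (Theorem 1).
- **The optimal shot count.** For every margin profile, the minimax cost is $\Theta(H^2\lambda^{-4}\epsilon^{-2})$, with no logarithmic gap. The rate $\epsilon^{-2}$ begins at $\beta>1$ rather than $\beta>2$ (Theorem 2).
- **The value of feedback.** For $\beta<1$, the best pre-drawn schedule costs $\Theta(\epsilon^{-6/(1+\beta)})$. Feedback from the device gives a polynomial saving for every $0<\beta<2$ (Theorem 3).

## 2 Setting and margin profiles

Let $y_i\in\{-1,+1\}$ and $K_{ij}=\langle\phi_i,\phi_j\rangle\in[0,1]$ for $i,j\le N$. For $0<\lambda\le1$, let $w^\star$ minimize

$$P(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N(1-y_i\langle w,\phi_i\rangle)_+ .$$

The *gap* of example $i$ is $\Delta_i=|1-y_i\langle w^\star,\phi_i\rangle|$.

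**Algorithms.** An algorithm knows the labels and $\lambda$. It queries pairs $(i,j)$, each time receiving a fresh $Z_{ij}\sim\mathrm{Bernoulli}(K_{ij})$. After $Q$ shots it returns real coefficients $c_i$, which represent $\widehat w=\lambda^{-1}\sum_ic_iy_i\phi_i$. It is *pre-drawn* if its list of pairs is chosen, possibly at random, before any outcome is seen. Its decision error is

$$\mathrm{err}(\widehat w)=\max_i|\langle\widehat w-w^\star,\phi_i\rangle|\le\|\widehat w-w^\star\|.$$

Our upper bounds hold for the norm and our lower bounds for $\mathrm{err}$.

**Profiles.** A *profile* $F$ is the distribution function of a probability measure on $[0,\frac12]$. A data set *obeys* $F$ if $N^{-1}\#\{i:\Delta_i\le u\}\le F(u)$ for all $u\ge0$. Every data set obeys the empirical law of $\min\{\Delta_i,\frac12\}$. Margin exponent $\beta\geq0$ corresponds to $F_\beta(u)=(2u)^\beta$ on $[0,\frac12]$, where $F_0\equiv1$ imposes no restriction. A power law that holds uniformly at iterates approaching $w^\star$, as assumed for AMO, passes to $w^\star$ by continuity.

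Define

$$H(\tau)=\int\frac{dF(u)}{\max\{u,\tau\}},\qquad \tau_\epsilon^2H(\tau_\epsilon)=\lambda\epsilon^2,\qquad H_\epsilon=H(\tau_\epsilon). \tag{1}$$

The function $\tau H(\tau)$ is continuous, positive, nondecreasing and at most one, so $\tau_\epsilon$ exists and is unique. For $\epsilon\le\frac12$ we have $\tau_\epsilon\le\frac12$ and $H_\epsilon\ge2$.

**Minimax cost.** Let $Q^\star(F,\lambda,\epsilon)$ be the infimum of all $q$ such that some algorithm has $\mathbb E\,\mathrm{err}^2\le\epsilon^2$ and $\mathbb EQ\le q$ on every data set, of any size, that obeys $F$. Define $Q^{\rm pre}$ likewise for pre-drawn algorithms. The letters $c,C$ denote positive absolute constants that may change between lines; $C_0,\dots,C_3$ are fixed absolute constants.

## 3 Hinge actions as random weights

### 3.1 Estimating a sign

Suppose we can draw independent copies of a variable $X$ with mean $\mu$ and $\mathbb EX^2\le1$.

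**Tests.** The test $S_\ell$ runs stages $j=0,\dots,\ell$. Stage $j$ computes the median $\widehat\mu_j$ of $2(\ell-j)+1$ sample means, each of $256\cdot4^j$ fresh samples. If $|\widehat\mu_j|>2^{-j}$, the test stops and returns $\operatorname{sgn}\widehat\mu_j$. If no stage stops, it abstains and returns $0$.

**Roulette.** Fix integers $b,L\ge0$ and put $B=2^b$. Draw $G$ with $\mathbb P(G=j)=\frac34\,4^{-j}$ for $j\ge0$, and set the cap $\Lambda=\max\{b,L-G\}$. With independent $\xi_\ell\sim\mathrm{Bernoulli}(2^{b-\ell})$, return

$$\widehat\sigma=S_b+\sum_{\ell=b+1}^{\Lambda}2^{\ell-b}\,\xi_\ell\,(S_\ell-S'_{\ell-1}). \tag{2}$$

All tests use independent samples, and those in term $\ell$ run only if $\xi_\ell=1$.

With $b=0$ and no cap, $\widehat\sigma$ has mean exactly $\operatorname{sgn}\mu$ for every $\mu\ne0$. Its expected cost and second moment are both $O(1/|\mu|)$ (Appendix B.1). This is consistent with the per-decision lower bound, since a reliable sign is obtained by averaging order $1/|\mu|$ such estimates.

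### 3.2 Roulette Pegasos

Round $t$ draws a uniform index $I_t$ and computes a real weight $a_t$, with $a_1=1$. As in Pegasos (Shalev-Shwartz et al., 2011), the iterates are

$$w_{t+1}=\frac1{\lambda t}\sum_{r\le t}a_ry_{I_r}\phi_{I_r}.$$

For $t\ge2$, let $z_t=\lambda(y_{I_t}\langle w_t,\phi_{I_t}\rangle-1)$. Either of the following samplers turns one shot into a variable $X$ with conditional mean $z_t/M_t$ and conditional second moment at most one.

**Uniform partners.** Draw $r<t$ uniformly and set

$$M_t=1+\Big(\frac1{t-1}\sum_{r'<t}a_{r'}^2\Big)^{1/2},\qquad X=\frac{a_ry_{I_t}y_{I_r}Z_{I_tI_r}-\lambda}{M_t}.$$

**Weighted partners.** Draw $r<t$ with probability proportional to $|a_r|$ (arbitrarily if all weights vanish) and set

$$M_t=1+\frac1{t-1}\sum_{r'<t}|a_{r'}|,\qquad X=\frac{(M_t-1)\operatorname{sgn}(a_r)\,y_{I_t}y_{I_r}Z_{I_tI_r}-\lambda}{M_t}.$$

The round evaluates Eq. 2 on these samples with $L_t=\lceil\log_4(Bt)\rceil$ and sets $a_t=(1-\widehat\sigma)/2$. After $T$ rounds the algorithm returns the last iterate $w_{T+1}$.

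**Pre-drawn mode.** With uniform partners, the indices, partners, caps and coins do not depend on the outcomes. Every stage of every selected test can therefore be measured in one batch before training. The output is unchanged; only the savings from early stopping are lost.

## 4 Guarantees and matching lower bounds

Proofs are in Appendix B. The first result applies to each data set separately, through

$$h(n)=\frac1N\sum_{i=1}^N\min\Big\{\frac1{\lambda\Delta_i},\sqrt n\Big\},\qquad 1/0=\infty.$$

**Theorem 1 (Roulette Pegasos).** *The following hold for every data set, every $0<\lambda\le1$ and every $T\ge1$.*

*(a) With uniform partners and $B\ge C_1h(BT)$,*

$$\mathbb E\|w_{T+1}-w^\star\|^2\le\frac{C}{\lambda^2T},\qquad \mathbb EQ\le CB^2T .$$

*In pre-drawn mode, $\mathbb EQ\le C(B^2T+(BT)^{3/2})$.*

*(b) With weighted partners and $B=1$, put $\widetilde h=h(T)\log^2(3+h(T))$. Then*

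$$\mathbb E\|w_{T+1}-w^\star\|^2\le\frac{C\widetilde h}{\lambda^2T},\qquad \mathbb EQ\le C\widetilde hT .$$

Part (a) keeps the convergence rate of Pegasos with an exact kernel. Part (b) has no tuning parameter and does not need to know the margins, the horizon or the target accuracy.

**Theorem 2 (Optimal shot count).** *For every profile $F$, every $\lambda\le1/64$ and every $\epsilon\le2^{-9}$,*

$$c\,\frac{H_\epsilon^2}{\lambda^4\epsilon^2}\ \le\ Q^\star(F,\lambda,\epsilon)\ \le\ C\,\frac{H_\epsilon^2}{\lambda^4\epsilon^2}. \tag{3}$$

*The lower bound holds already for fidelity kernels of pure states. The upper bound holds for all $\lambda\le1$ and $\epsilon\le\frac12$.*

The tuning-free version attains this count, at a suitable horizon, within a factor $O(\log^8(H_\epsilon/\lambda))$.

**Theorem 3 (Pre-drawn schedules).** *For every profile, $\lambda\le1$ and $\epsilon\le\frac12$, we have $Q^{\rm pre}\le C(\lambda\tau_\epsilon)^{-3}$. For $F_\beta$ and fixed $\lambda\le1/64$, as $\epsilon\to0$,*

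$$Q^{\rm pre}=\Omega(\epsilon^{-6/(1+\beta)})\quad(0\le\beta\le1),\qquad Q^{\rm pre}=\Omega(\epsilon^{-1-2/\beta})\quad(1\le\beta\le2).$$

**Margin exponents.** For $F_\beta$, the function $H(\tau)$ has order $\tau^{\beta-1}$ if $\beta<1$, order $\log(1/\tau)$ if $\beta=1$, and constant order if $\beta>1$. Substituting into Eq. 1 gives Table 1.

Table 1: Shots to decision error $\epsilon$ at fixed $\beta$ and $\lambda\le1/64$.

| Method | Margin law holds at | $0\le\beta<1$ | $\beta=1$ | $1<\beta<2$ |
|---|---|---|---|---|
| AMO (Anonymous, 2027) | every iterate | $\widetilde O(\epsilon^{-(6-2\beta)})$ | $\widetilde O(\epsilon^{-4})$ | $\widetilde O(\epsilon^{-(6-2\beta)})$ |
| Best pre-drawn | the optimum | $\Theta(\epsilon^{-6/(1+\beta)})$ | $\widetilde\Theta(\epsilon^{-3})$ | $\Omega(\epsilon^{-1-2/\beta})$, $O(\epsilon^{-3})$ |
| Best overall | the optimum | $\Theta(\epsilon^{-(6-2\beta)/(1+\beta)})$ | $\Theta(\epsilon^{-2}\log^2\frac1\epsilon)$ | $\Theta(\epsilon^{-2})$ |

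**Accuracy at the sampling scale.** Take $\beta=1$, fixed $\lambda$ and $\epsilon=N^{-1/2}$. The bounds for RSCA and AMO are then $O(N^3)$ and $\widetilde O(N^2)$ shots. Roulette Pegasos needs $O(N\log^2N)$. This remains true if $O(\sqrt N)$ further examples lie exactly on the hinge, since a fraction $p$ of ties adds only $p/\tau$ to $H(\tau)$.

## 5 Limitations

We assume unbiased shots, do not optimize constants, and report no experiments. The weights can be negative or exceed one, and individual actions carry no certificate. Attaining Eq. 3 without logarithmic loss requires knowing the profile. The lower bounds allow $N$ to be very large, so RSCA can be cheaper on small data sets. Our pre-drawn upper and lower bounds do not match for $\beta>1$.

## 6 Conclusion

A hard hinge decision costs $\Delta^{-2}$ shots, but an optimizer can skip most such decisions and reweight the rest. The resulting cost depends on the margins only through their truncated harmonic mean at the optimum, and it is minimax optimal for every profile. When the margins have bounded density near the hinge, the exact SVM can be trained within a squared logarithm of the Monte Carlo rate.

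## A Comparison with earlier work

**Nested simulation.** Broadie et al. (2011) adapt the number of inner samples to the distance from a threshold. Giles & Haji-Ali (2019) combine this with multilevel Monte Carlo and estimate one probability at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$ under a bounded-density condition; Haji-Ali et al. (2022) generalize the method. The balance of work and variance in Eq. 2 is theirs, and our stage confidences resemble the boundaries of Lai (1988). The closest optimization result is that of Crépey et al. (2024), who compute a scalar quantile at cost $O(\epsilon^{-2}\log^{5/2}(1/\epsilon))$. They assume globally bounded Lipschitz densities, which controls every threshold the iterates visit. Our iterates lie in a Hilbert space, and only the optimum is constrained.

**Randomized gradients.** Cesa-Bianchi et al. (2010) use a random number of noisy queries to obtain unbiased kernel gradients for analytic losses. Hu et al. (2021) analyze multilevel gradient methods given bias, variance and cost bounds at each level. Here, sufficiently sharp bounds need not hold at individual iterates, and Lemma 5 derives them on average along the path.

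**Lower bounds.** Cesa-Bianchi et al. (2015) use hidden blocks to bound the number of exact kernel queries. Gil-Fuster et al. (2026) treat inference with known coefficients, and Anonymous (2027) treats one hinge decision. Our bound covers a whole training run. It applies Assouad's method at all gap scales at once.

## B Proofs

We use the standard optimality condition: $w=w^\star$ if and only if

$$\lambda w=\frac1N\sum_ia_i^\star y_i\phi_i \tag{4}$$

for some $a_i^\star\in[0,1]$ that equal one when $y_i\langle w,\phi_i\rangle<1$ and zero when $y_i\langle w,\phi_i\rangle>1$. In particular, $\|\lambda w^\star\|\le1$ and $\lambda\Delta_i\le2$, so $h(n)\ge\frac12$ for $n\geq1$.

### B.1 The sign estimator

**Lemma 4.** *Let $\chi=\min\{1/|\mu|,2^L\}$ and $\bar\sigma=\mathbb E\widehat\sigma$. Then $|\bar\sigma|\le1$, and:*

1. *$\mathbb E\widehat\sigma^2\le C(1+\chi/B)$ and $\mathbb E|\widehat\sigma|\le C\log(3+\chi/B)$.*
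2. *The expected number of samples is at most $CB(B+\chi)$. Without early stopping it is at most $CB(B+2^L)$.*
3. *$|\mu|-\mu\bar\sigma\le64\cdot4^{-L}\chi$.*
4. *If $\chi\ge2B$, then $1-|\bar\sigma|\ge4^{-L}\chi^2/32$.*

*Proof.* Consider stage $j$ of $S_\ell$, and let $m=2(\ell-j)+1$. If the median is at distance at least $d$ from $\mu$, so are at least half of the $m$ means. Chebyshev's inequality and a union bound over subsets give

$$\mathbb P(|\widehat\mu_j-\mu|\ge d)\le\Big(\frac{2^{-j}}{8d}\Big)^{m}. \tag{5}$$

Call the stage *accurate* if $|\widehat\mu_j-\mu|<2^{-j-1}$. It fails to be accurate with probability at most $\frac14 16^{j-\ell}$.

Let $k$ be the least integer with $2^{-k}\le|\mu|/2$, and $k=\infty$ if $\mu=0$. Then $k\ge1$ and $2^{\min\{k,L\}}\le4\chi$. An accurate stage never returns the wrong sign, and an accurate stage $k$ stops. If $|\mu|\le2^{-\ell-1}$, no accurate stage stops. Summing failure probabilities gives

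$$\mathbb P(S_\ell\ne\operatorname{sgn}\mu)\le\min\{1,16^{k-\ell}\},\qquad \mathbb P(S_\ell=0)\ge\tfrac{11}{15}\ \text{ if }|\mu|\le2^{-\ell-1}. \tag{6}$$

All stages of $S_\ell$ together use at most $C4^\ell$ samples. For $\ell\ge k$, the stages $j\le k$ use at most $C(\ell-k+1)4^k$. For $k\le j<\ell$, stage $j+1$ is reached only if $|\widehat\mu_j-\mu|\ge2^{-k}$. By Eq. 5 with $m\ge3$, this has probability at most $8^{k-j}$. Hence the expected cost of $S_\ell$ is at most $C(\ell-k+1)4^k$ when $\ell\geq k$. Weighting these costs by $2^{b-\ell}$ and summing proves (2).

Given $\Lambda$, the terms of Eq. 2 are independent and their means telescope. Thus $\bar\sigma=\mathbb ES_\Lambda\in[-1,1]$. By Eq. 6, $\delta_\ell:=\mathbb P(S_\ell\ne S'_{\ell-1})\le\min\{1,17\cdot16^{k-\ell}\}$. Statement (1) follows from

$$\mathbb E\widehat\sigma^2\le2+4\sum_{b<\ell\le L}2^{\ell-b}\delta_\ell,\qquad \mathbb E|\widehat\sigma|\le1+2\sum_{b<\ell\le L}\delta_\ell .$$

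For (3), note that $|\mu|-\mu\bar\sigma\le2|\mu|\,\mathbb P(S_\Lambda\ne\operatorname{sgn}\mu)$. If $|\mu|\le2^{-L}$, this is at most $2\cdot4^{-L}\chi$. Otherwise $\chi=1/|\mu|$, and the claim follows from

$$\mathbb P(S_\Lambda\ne\operatorname{sgn}\mu)\le\sum_{j\ge0}4^{-j}\min\{1,16^{k-L+j}\}\le4^{k-L}\sum_{i\in\mathbb Z}4^{-|i|}\le\frac{32\cdot4^{-L}}{\mu^2}.$$

For (4), put $\ell=\lfloor\log_2\chi\rfloor-1$. Then $b\le\ell<L$, $|\mu|\le2^{-\ell-1}$ and $2^\ell>\chi/4$. Therefore

$$1-|\bar\sigma|\ge\mathbb P(S_\Lambda=0)\ge\tfrac{11}{15}\,\mathbb P(G=L-\ell)=\tfrac{11}{20}\,4^{\ell-L}\ge4^{-L}\chi^2/32.\qquad\square$$

If $\mu\ne0$ and there is no cap, the sums in the proofs of (1) and (2) still converge, and $\mathbb ES_\ell\to\operatorname{sgn}\mu$. This gives the unbiased estimator described in Section 3.1.

### B.2 One inequality for error and test difficulty

Set $M_1=1$ and $\chi_1=0$. For $t\ge2$, let $\chi_t=\min\{M_t/|z_t|,2^{L_t}\}$. Write

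$$V_T=\frac1T\sum_{t\le T}\mathbb EM_t^2\ge1,\qquad \bar\chi_T=\frac1T\sum_{t\le T}\mathbb E\chi_t .$$

Both are finite, because $|a_t|\le C2^{L_t}$ on every path.

**Lemma 5.** *For either sampler and all $B$ and $T$,*

$$\lambda^2BT\,\mathbb E\|w_{T+1}-w^\star\|^2+\bar\chi_T\le C\big(B\sqrt{V_T}+h(BT)\,V_T\big). \tag{7}$$

*Proof.* Put $z_i^\star=\lambda(y_i\langle w^\star,\phi_i\rangle-1)$, $g_i=|z_i^\star|=\lambda\Delta_i$ and $\sigma_i^\star=1-2a_i^\star$. By Eq. 4, $|\sigma_i^\star|\le1$ and $\sigma_i^\star z_i^\star=g_i$. Define

$$D_t=\lambda t\,(w_{t+1}-w^\star)=\sum_{r\le t}(a_ry_{I_r}\phi_{I_r}-\lambda w^\star).$$

Fix $t\ge2$. Let $\bar\sigma_t$ be the mean of $\widehat\sigma$ given the earlier rounds and $I_t$. Equation 4 expresses $\lambda w^\star$ as the mean of $a^\star_{I_t}y_{I_t}\phi_{I_t}$, and $\langle D_{t-1},y_{I_t}\phi_{I_t}\rangle=(t-1)(z_t-z^\star_{I_t})$. Expanding the square and using Lemma 4(1),

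$$\mathbb E\|D_t\|^2-\mathbb E\|D_{t-1}\|^2\le-(t-1)\,\mathbb E\big[(\bar\sigma_t-\sigma^\star_{I_t})(z_t-z^\star_{I_t})\big]+C(1+\mathbb E\chi_t/B). \tag{8}$$

Let $\widetilde\chi_t=\chi_t\mathbf 1\{\chi_t\ge2B\}$. Lemma 4(3) and (4), with $\mu=z_t/M_t$, give

$$\begin{aligned}-(\bar\sigma_t-\sigma^\star_{I_t})(z_t-z^\star_{I_t})&\le(|z_t|-\bar\sigma_tz_t)-(1-|\bar\sigma_t|)\,g_{I_t}\\&\le4^{-L_t}\big(64M_t\chi_t-g_{I_t}\widetilde\chi_t^{\,2}/32\big).\end{aligned}$$

The negative term is the contribution of the random cap.

Multiply Eq. 8 by $B$ and add $\mathbb E\chi_t$ to both sides. Since $\frac18\le B(t-1)4^{-L_t}\le1$, $M_t\ge1$ and $\chi_t\le2B+\widetilde\chi_t$, we obtain

$$B\big(\mathbb E\|D_t\|^2-\mathbb E\|D_{t-1}\|^2\big)+\mathbb E\chi_t\le\mathbb E\big[CBM_t+CM_t\widetilde\chi_t-g_{I_t}\widetilde\chi_t^{\,2}/256\big].$$

We have $0\le\widetilde\chi_t\le2\sqrt{BT}$. Maximizing over this interval bounds the sum of the last two terms by $CM_t^2\min\{1/g_{I_t},\sqrt{BT}\}$. The index $I_t$ is independent of $M_t$, so this has mean $Ch(BT)\,\mathbb EM_t^2$. Sum over $2\le t\le T$, use $\|D_1\|\le2$, divide by $T$, and apply Cauchy–Schwarz to the terms $\mathbb EM_t$. □

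### B.3 Upper bounds

*Proof of Theorem 1.* By Lemma 4(2), $\mathbb EQ\le CBT(B+\bar\chi_T)$. In view of Eq. 7, it remains to bound $V_T$.

(a) Lemma 4(1), followed by Eq. 7 at horizon $t\le T$, gives an absolute $C_2\ge1$ such that

$$\mathbb EM_{t+1}^2\le2+\frac2t\sum_{r\le t}\mathbb Ea_r^2\le C\Big(1+\frac{\bar\chi_t}B\Big)\le C_2\Big(\sqrt{V_t}+\frac{h(BT)}BV_t\Big).$$

Take $C_1=2C_2$. If $V_t\le4C_2^2$, the right side is at most $4C_2^2$. Since $V_1=1$, induction yields $V_T\le4C_2^2$. The right side of Eq. 7 is then at most $CB$, which proves both bounds. In pre-drawn mode, Lemma 4(2) charges each round at most $CB(B+\sqrt{BT})$.

(b) Let $u_r$ be the mean of $|a_r|$ given the earlier rounds and $I_r$. Lemma 4(1) gives $u_r\le C\log(3+\chi_r)$. The martingale differences $|a_r|-u_r$ have second moments at most $C\sqrt r$, so their average over $r\le t$ has second moment at most $C$. Hardy's inequality gives

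$$\sum_{t\le T}\Big(\frac1t\sum_{r\le t}u_r\Big)^2\le4\sum_{r\le T}u_r^2 .$$

The function $\log^2(3+x)$ is concave for $x\ge0$. Jensen's inequality, Eq. 7 and $h(T)\ge\frac12$ therefore imply

$$V_T\le C\log^2(3+\bar\chi_T)\le C\log^2\big(3+Ch(T)V_T\big).$$

Thus $\sqrt{V_T}\le C(\log(3+h(T))+\log V_T)$, which forces $V_T\le C\log^2(3+h(T))$. The right side of Eq. 7 is at most $C\widetilde h$. □

**Upper bounds in Theorems 2 and 3.** Put

$$T_\epsilon=(\lambda\epsilon)^{-2},\quad h_\epsilon=\frac{H_\epsilon}\lambda,\quad n=(\lambda\tau_\epsilon)^{-2}=h_\epsilon T_\epsilon,\quad Q_\epsilon=h_\epsilon n=\frac{H_\epsilon^2}{\lambda^4\epsilon^2}=\frac{\epsilon^2}{\lambda^2\tau_\epsilon^4}.$$

Then $2\le h_\epsilon\le\sqrt n$. A data set that obeys $F$ has $h(n)\le h_\epsilon$, and hence $h(\kappa n)\le\sqrt\kappa\,h_\epsilon$ for $\kappa\ge1$.

Let $C_3\ge1$ be the constant in the error bound of Theorem 1(a). Take $T=\lceil C_3T_\epsilon\rceil$, $\kappa=4C_1^2C_3$, and a power of two $B\in[\kappa h_\epsilon,2\kappa h_\epsilon)$. Then $BT\le4\kappa C_3n$, so

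$$C_1h(BT)\le2C_1\sqrt{\kappa C_3}\,h_\epsilon=\kappa h_\epsilon\le B.$$

Theorem 1(a) gives mean squared error at most $\epsilon^2$ with $O(Q_\epsilon)$ shots, or $O(n^{3/2})$ shots in pre-drawn mode.

For the tuning-free version, take $T=\lceil\kappa n\rceil$ with $\kappa$ a large multiple of $\log^4(3+h_\epsilon)$. Then $\widetilde h/(\kappa h_\epsilon)$ is below any prescribed constant. Theorem 1(b) gives mean squared error at most $\epsilon^2$ with $O(\kappa^2Q_\epsilon)$ shots.

### B.4 A family of fidelity kernels

**Lemma 6.** *Let $\lambda\le1/64$. For $j=1,\dots,J$, let $p_j>0$ be rational and $0<s_j\le\frac12$, with*

$$p_j\le2\lambda s_j,\qquad\sum_jp_j\le\tfrac18,\qquad\sum_jp_j^2\le\lambda^2 .$$

*There is a random pure-state data set with fixed labels, containing disjoint groups of $2p_jN$ examples, with the following properties. Examples in group $j$ have gap at least $s_j$, and all other examples have gap at least $\frac12$. If $R_j$ counts the shots with an endpoint in group $j$, then every algorithm with $\mathbb EQ<\infty$ satisfies*

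$$\mathbb E\,\mathrm{err}(\widehat w)^2\ge\frac1{1024\lambda^2}\sum_jp_j^2\big(1-C_0\lambda^2s_j^2\,\mathbb ER_j\big). \tag{9}$$

*For pre-drawn algorithms, $\mathbb ER_j\le4p_j\,\mathbb EQ$.*

*Proof.* **States.** Take real orthonormal vectors $|0\rangle,e_0,e_A,e_P$ and $e_j,f_{j,+},f_{j,-}$ for $j=1,\dots,J$. Draw $\omega$ uniformly from $\{\pm1\}^J$. Define $\theta>0$ and $\theta_{j,\pm}\in[0,2\theta]$ by

$$\theta^2=\frac{2\lambda}{\frac14+\sum_jp_j(1-2s_j)}\le8\lambda\le\frac18,\qquad\theta_{j,\pm}=\theta(1\mp2\omega_js_j).$$

We use three kinds of weighted unit vectors.

- Two *anchors* $\frac\theta2e_0\pm\sqrt{1-\theta^2/4}\,e_A$ have weight $\frac14$ each.
- For each $j$, two *twins* $x_{j,\pm}=\theta_{j,\pm}e_0\pm\frac12e_j+\sqrt{3/4-\theta_{j,\pm}^2}\,f_{j,\pm}$ have weight $p_j$ each. They generate group $j$.
- The *probes* $2\theta e_0+\frac12\zeta+\sqrt{3/4-4\theta^2}\,e_P$ share the remaining weight equally. Here $\zeta$ ranges over a finite symmetric $\frac12$-net of the unit sphere of $\operatorname{span}\{e_1,\dots,e_J\}$.

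For each vector $x$ of weight $p$ and each label $y$, include $pN/2$ examples with that label and state $|\psi\rangle=(|0\rangle+yx)/\sqrt2$. Choose $N$ so that these counts are integers. Order the examples uniformly at random within each label class, independently of $\omega$. With $\phi=|\psi\rangle\langle\psi|$, the kernel is

$$K=\tfrac14(1+yy'\langle x,x'\rangle)^2 .$$

**The optimum.** Set $a^\star=1$ on the anchors and the twins $x_{j,\omega_j}$, and $a^\star=0$ elsewhere. Let $\bar x$ be the weighted sum of these active vectors. Equation 4 then defines

$$w=\frac1{2\lambda}\big(|0\rangle\langle\bar x|+|\bar x\rangle\langle0|\big),$$

under which an example built from $x$ has margin $\langle\bar x,x\rangle/(2\lambda)$. By the choice of $\theta$, $\langle\bar x,e_0\rangle=2\lambda/\theta$. The margins are:

- $\frac12$ for the anchors;
- $1-2s_j+p_j(1-\theta_{j,\omega_j}^2)/(2\lambda)\le1-s_j$ for an active twin;
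- $1+2s_j-p_j/(8\lambda)\ge1+s_j$ for an inactive twin;
- at least $2-(\sum_jp_j^2)^{1/2}/(8\lambda)>\frac32$ for a probe.

Thus $w=w^\star$, and the gaps are as stated.

**Decoding.** For a matrix $W$, let $\gamma_j(W)=\langle e_j|W|0\rangle$. If example $i$ is built from $x_i$, then

$$\gamma_j(w^\star)=\frac{p_j\omega_j}{4\lambda},\qquad\gamma_j(\widehat w)=\frac1{2\lambda}\sum_ic_i\langle e_j,x_i\rangle .$$

The numbers $\langle e_j,x_i\rangle$ do not depend on $\omega$. Hence $\widehat\omega_j=\operatorname{sgn}\gamma_j(\widehat w)$, with ties sent to $+1$, is a function of the output coefficients and the ordering.

Put $W=\widehat w-w^\star$. The values of $\langle\psi|W|\psi\rangle$ at the two states built from $x$ differ by $2\langle x|W|0\rangle$, so $|\langle x|W|0\rangle|\le\mathrm{err}(\widehat w)$. Subtracting the probes for $\zeta$ and $-\zeta$ gives $|\langle\zeta|W|0\rangle|\le2\,\mathrm{err}(\widehat w)$. The net property then gives $\|\gamma(W)\|_2\le4\,\mathrm{err}(\widehat w)$. Consequently,

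$$\mathrm{err}(\widehat w)^2\ge\frac1{256\lambda^2}\sum_jp_j^2\,\mathbf 1\{\widehat\omega_j\ne\omega_j\}. \tag{10}$$

**Information.** Flipping $\omega_j$ leaves the inner products within group $j$ unchanged. It alters only those between a twin of group $j$ and a vector outside that group. These have absolute value at most $4\theta^2+\frac14\le\frac34$ and change by at most $8\theta^2s_j\le64\lambda s_j$. The affected kernel entries therefore lie in $[\frac1{64},\frac{49}{64}]$ and change by at most $64\lambda s_j$. Since $\mathrm{kl}(p,q)\le(p-q)^2/[q(1-q)]$, each affected shot has divergence at most $C_0\lambda^2s_j^2$, with $C_0=66\cdot64^2$.

Fix the ordering and $\omega$. By the chain rule for adaptively stopped experiments (see Kaufmann et al., 2016, Lemma 1), the divergence between the transcripts before and after the flip is at most $d=C_0\lambda^2s_j^2\,\mathbb E_\omega R_j$. Pinsker's inequality bounds their total variation distance by $\sqrt{d/2}\le\frac12+\frac d4$. Applying the two-point testing bound and averaging over $\omega$ and the ordering gives

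$$\mathbb P(\widehat\omega_j\ne\omega_j)\ge\tfrac14\big(1-C_0\lambda^2s_j^2\,\mathbb ER_j\big).$$

Together with Eq. 10, this proves Eq. 9. Finally, a pre-drawn list is independent of the ordering, so each endpoint lies in group $j$ with probability $2p_j$. □

### B.5 Lower bounds

*Proof of the lower bound in Theorem 2.* Let $\epsilon\le1$, $\tau=\tau_\epsilon$ and $H=H_\epsilon$. Since $\lambda\epsilon^2\le\frac12$, we have $\tau\le\frac12$ and $H\ge2$. Draw $u$ from $F$, round $\max\{u,\tau\}$ up to a power of two, and let $q_s$ be the probability that the result is $s$. Then

$$H/2\le\sum_s\frac{q_s}s\le H,\qquad\sum_{s\le u}q_s\le F(u),$$

where $s$ ranges over the powers of two in $[\tau,\frac12]$.

Choose a rational $\eta\in[\lambda\tau^2/2,\lambda\tau^2]$. At each scale $s$, take $\lfloor q_ss/(8\eta)\rfloor$ groups with $s_j=s$ and $p_j=\eta/s$. Then $p_j\le\lambda s_j$, and the $p_j$ at scale $s$ sum to at most $q_s/8$. Moreover, $\sum_jp_j^2\le\eta H/8\le\lambda^2$. Lemma 6 therefore applies, and its data sets obey $F$. The family is nonempty, since

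$$\sum_jp_j^2\ge\sum_s\Big(\frac{q_s\eta}{8s}-\frac{\eta^2}{s^2}\Big)\ge\eta\Big(\frac H{16}-\frac{4\lambda}3\Big)\ge\frac{\eta H}{32}\ge\frac{\lambda^2\epsilon^2}{64}.$$

Every group has $p_js_j=\eta$, and $\sum_jR_j\le2Q$. Equation 9 gives

$$\mathbb E\,\mathrm{err}^2\ge\frac1{1024}\Big(\frac{\epsilon^2}{64}-2C_0\eta^2\,\mathbb EQ\Big)\ge\frac{\epsilon^2}{1024}\Big(\frac1{64}-\frac{2C_0\,\mathbb EQ}{Q_\epsilon}\Big).$$

If $\mathbb EQ\le Q_\epsilon/(256C_0)$, the right side exceeds $(\epsilon/512)^2$. Hence $Q^\star(F,\lambda,\epsilon/512)\ge Q_\epsilon/(256C_0)$.

Because $\tau H(\tau)$ is nondecreasing, $\tau_{\kappa\epsilon}\le\kappa^2\tau_\epsilon$ for $\kappa\ge1$, and so $Q_{\kappa\epsilon}\ge\kappa^{-6}Q_\epsilon$. Rescaling with $\kappa=512$ completes the proof. □

*Proof of the lower bounds in Theorem 3.* Let $\nu=\max\{1,\beta\}$. For small $s>0$, choose a rational $p\in[\lambda s^\nu/2,\lambda s^\nu]$, and take $J=\lfloor s^\beta/(8p)\rfloor\ge8$ groups with parameters $(p,s)$. At fixed $\lambda$, $Jp^2=\Theta(s^{\beta+\nu})$. Lemma 6 therefore applies for small $s$, and its data sets obey $F_\beta$. Every pre-drawn algorithm satisfies

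$$\mathbb E\,\mathrm{err}^2\ge\frac{Jp^2}{1024\lambda^2}\big(1-4C_0\lambda^2s^2p\,\mathbb EQ\big).$$

Choose $s=\Theta(\epsilon^{2/(\beta+\nu)})$ so that $Jp^2\ge2048\lambda^2\epsilon^2$. Mean squared error at most $\epsilon^2$ then requires

$$\mathbb EQ\ge\frac1{8C_0\lambda^2s^2p}=\Omega\big(\epsilon^{-2(2+\nu)/(\beta+\nu)}\big).$$

The exponent equals $6/(1+\beta)$ for $\beta\le1$ and $1+2/\beta$ for $\beta\ge1$. □
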